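# Feature Selection for Trustworthy Regression: Two Moments Suffice for ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature selection by mean squared error can discard features that control the certainty of a prediction. Hinder, Brinkrolf, and Hammer repair this by selecting features for the powers $Y,Y^2,\dots$ of the label, but their exact guarantee needs all powers. We show that the second power suffices whenever a ReLU network produces the label from the features and Gaussian noise. This holds for all widths, depths, weights, and biases, even though such models approximate every conditional distribution. For features whose range has no gaps, a selection preserves the whole posterior if and only if it preserves the conditional second moment. Moreover, a feature affects the shape of the posterior if and only if it affects the variance. We prove a Hölder stability bound whose constants do not depend on the dimension. We also show that forward selection on $Y^2$ is exact for a broad class of dependent features, and that second moments recover all d-separations in almost every leaky ReLU causal model. If the Gaussian noise is replaced by uniform noise, no finite family of label transformations suffices.

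**Keywords:** Feature relevance · Trustworthy regression · Conditional moments · ReLU networks · Conditional independence

## 1 Introduction

A regression model used for critical decisions has to report how certain it is. Prediction intervals and reject options depend on the posterior, that is, the conditional distribution of the label. Most feature selection methods only look at its mean. For example, let the label be Gaussian noise clipped to $[-|x_1|,|x_1|]$. The feature $x_1$ has no effect on the mean, yet it determines the range of the label.

Hinder, Brinkrolf, and Hammer [9] therefore run the selection on several powers of the label. Under a moment condition, they prove that every relevant feature is visible in some power. They show by example that mean and variance can miss a feature, and they observe that a few powers tend to be enough in practice. They also ask for which distributions relevance can be read from conditional expectations. Their positive cases are families parametrized by their mean, such as Bernoulli labels or additive Gaussian noise. So far, the choice has been between a rigid form of the posterior and infinitely many regression tasks.

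We show that this choice can be avoided. Let $Y=f(\mathbf X,\varepsilon)$, where $f$ is a ReLU network and $\varepsilon$ is an independent Gaussian vector. The posterior may be skewed or multimodal, may have atoms, and may change its form with $\mathbf X$. Our main result is the following.

> If $\mathbb E[f(x,\varepsilon)^2]$ is constant while $x$ moves along a line segment, then the random variable $f(x,\varepsilon)$ does not change along that segment.

We prove this in a quantitative form (Theorem 1). It implies that the single target $Y^2$ reveals every strongly relevant feature, and that the variance reveals every feature affecting an interval width, the skewness, or the tails (Theorem 2). Apart from a moment condition, we only assume that the range of the features has no gaps. We also treat networks that generate features and label jointly. There, a dependence present in one linear region cannot be cancelled by the other regions (Theorem 3).

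We begin with the model (Sect. 2), the notions of relevance (Sect. 3), and earlier work (Sect. 4). We then prove the three theorems (Sect. 5) and apply them to quantiles, forward selection, and causal models (Sect. 6). Finally, we test the assumptions on counterexamples (Sect. 7) and conclude (Sect. 8).

## 2 Trustworthy Regression with ReLU Networks

Throughout, $\mathbf X=(X_1,\dots,X_d)$ has finite fourth moments and $Y$ is real-valued. The letters $Z$ and $\varepsilon$ denote standard Gaussian vectors of any finite dimension $n$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

**Definition 1.** *A map on $\mathbb R^k$ is* piecewise affine of complexity $N$ *if $\mathbb R^k$ is a disjoint union of at most $N$ cells, each defined by at most $N$ strict or weak affine inequalities, and the map is affine on each cell.*

**Definition 2.** *The pair $(\mathbf X,Y)$ follows a* ReLU model *if $Y=f(\mathbf X,\varepsilon)$, where $\varepsilon$ is independent of $\mathbf X$, the map $f$ is piecewise affine, and $f(\cdot,z)$ is continuous for every $z$.*

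A ReLU or leaky ReLU network with $s$ units has this form, with $N\le 2^s$. Networks with Gaussian noise input are standard conditional generators, and they can approximate arbitrary conditional distributions [17]. We do not require continuity in $z$, so noise with finitely many values and finite Gaussian mixture noise are covered too.

*Certainty Measures:* We call the conditional distribution of the residual $Y^\circ=Y-\mathbb E[Y\mid\mathbf X]$ the *shape* of the posterior. It determines the variance, skewness, and kurtosis, the distances between quantiles, and every reject rule based on these quantities. Together with the mean, it determines the posterior.

## 3 Feature Relevance

For $R\subseteq\{1,\dots,d\}$, let $X_R$ be the corresponding subvector, and let $X_{-i}$ consist of all features other than $X_i$. We use the notion of relevance of Kohavi and John [11] and its mean version from [9].

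**Definition 3.** *Let $i\notin R$. The feature $X_i$ is* relevant to $Y$ given $R$ *if $Y\not\perp\!\!\!\perp X_i\mid X_R$. It is* $\mathbb E$-relevant to $Y$ given $R$ *if $\mathbb E[Y\mid X_i,X_R]\ne\mathbb E[Y\mid X_R]$. Either property holds* strongly *if it holds given all other features, and* weakly *if it holds for some $R$ but not strongly. A set $R$ is* sufficient *if $Y\perp\!\!\!\perp\mathbf X\mid X_R$.*

Thus $X_i$ is $\mathbb E$-relevant to $Y^2$ given $R$ exactly if adding it lowers the optimal mean squared error for the target $Y^2$.

**Definition 4.** *The features are* gapless given $R$ *if, for almost every value $x_R$, any two points in the support of $\mathbb P_{\mathbf X\mid X_R=x_R}$ are joined by a polygonal path in that support.*

This holds for every $R$ if $\mathbf X$ has a density that is positive on an open convex set and zero elsewhere. It also holds for all Gaussian vectors, including degenerate ones. The retained features $X_R$ are allowed to be categorical.

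## 4 Related Approaches

*Conditional Moments* were used for dimension reduction by Yin and Cook [16] and for feature relevance in [9]. In general, no fixed number of them captures conditional independence. Two suffice if the posterior is assumed to be Gaussian, as in the recent analysis of variance-based causal discovery in [12]. In our models, mean and variance do not determine the posterior.

*Squared Labels* were used by Andoni et al. [1] to find the variables of a polynomial under product distributions. The underlying fact is that leading coefficients of squares cannot cancel, and we borrow this idea. For a network, the second moment is not a polynomial and may be bounded. Our main task is to show that it still has a well-defined leading coefficient.

*ReLU Networks with Gaussian Features* are studied in learning theory. Chen, Klivans, and Meka [6] find relevant directions of networks without biases by thresholding the label. Damian, Lee, and Bruna [7], whose work is the closest to ours, show that continuous piecewise linear functions with biases have generative leap at most two. This means that, at each stage, some transformation of the label and the known directions correlates with a polynomial of degree at most two in the remaining inputs. These results limit the degree in the inputs and need Gaussian features. We fix the label transformation to be $y^2$, and Theorem 2 needs Gaussianity only of the noise. Kivva et al. [10] use the local Gaussian pieces of a piecewise affine generator to prove identifiability under injectivity conditions. We assume no injectivity.

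*Faithfulness* assumptions exclude hidden dependencies. The forward selection guarantee of Azadkia and Chatterjee [2] assumes that every insufficient set can be improved by a single feature. For causal models, faithfulness is known to be typical in the linear Gaussian case [14], and for regular exponential families and several nonparametric classes [5]. We prove both properties for network models, with a second moment as the witness of dependence.

## 5 On the Relation of Relevance and Second Moments

The second moment of a ReLU model is a sum of Gaussian integrals over polyhedra that move with the features. Along a line, we will write it as $A_0(t)+tA_1(t)+t^2A_2(t)$, where the $A_j$ belong to a special function space. This representation is unique, and $A_2$ turns out to be the mean squared slope of the network.

### 5.1 Iterated Gaussian Integrals

For real $\alpha,\beta$, put
$$e_{\alpha,\beta}(t)=\frac{\varphi(\alpha t+\beta)}{\varphi(\beta)}=\exp\big(-\alpha^2t^2/2-\alpha\beta t\big).$$
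A *word* $\omega$ is a finite sequence of *letters* $(\alpha,\beta)$. Define entire functions by
$$I_\emptyset=1,\qquad I_{(\alpha,\beta)\omega}(t)=\int_0^t\alpha\, e_{\alpha,\beta}(u)\,I_\omega(u)\,\mathrm du .$$
A *term* is a product $c\,e_{\alpha_1,\beta_1}\cdots e_{\alpha_k,\beta_k}I_\omega$ with $c\in\mathbb R$ and $k\ge0$. Let $\mathcal A$ be the space of finite sums of terms. Let $\mathcal A(m,\Lambda)$ consist of the sums of at most $m$ terms in which $k,|\omega|\le m$ and all numbers $c,\alpha,\beta$, including those in the letters, have absolute value at most $\Lambda$.

The proof of the next lemma combines three known arguments. Step 1 is Liouville's argument that the error function is not elementary (see [13]). Step 2 follows Deneufchâtel et al. [8]. Step 3 uses Hilbert's basis theorem and real algebraic geometry in the manner of Belkin and Sinha [3].

**Lemma 1.** *Let $F=A_0+tA_1+t^2A_2$ with $A_0,A_1,A_2\in\mathcal A$.*

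*(a) If $F=0$, then $A_2=0$.*

*(b) For every $m$ there is a $K\ge1$ such that, if all $A_j\in\mathcal A(m,\Lambda)$ with $\Lambda\ge1$, and $0<r\le 1/(2\Lambda^2)$, then*
$$\min\{1,|A_2(0)|\}^K\le K\Lambda^K\Big(r+r^{-K}\int_{-r}^r|F(t)|\,\mathrm dt\Big).$$

*Proof.* If a letter of $\omega$ has $\alpha=0$, then $I_\omega=0$. Replacing a letter $(\alpha,\beta)$ by $(-\alpha,-\beta)$ only changes the sign of $I_\omega$. For (a), we may therefore assume that all letters $\sigma=(\alpha_\sigma,\beta_\sigma)$ come from a finite alphabet and have $\alpha_\sigma>0$. Distinct letters then have distinct exponents $q_\sigma=\log e_\sigma$, each of degree two.

Let $\Gamma$ be the additive group generated by the exponents of all functions $e_{\alpha,\beta}$ that occur. It is free abelian of finite rank and consists of real polynomials without constant term. Order it by growth at $+\infty$. Comparing growth shows that the functions $e^q$, $q\in\Gamma$, are linearly independent over $\mathbb C(t)$. Hence
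$$\mathcal L=\bigoplus_{q\in\Gamma}\mathbb C(t)\,e^q$$
is a Laurent polynomial ring over $\mathbb C(t)$. It has unique factorization and is closed under differentiation. Let $\mathcal K$ be its field of fractions.

*Step 1: If $W=\sum_\sigma c_\sigma e^{q_\sigma}$, with constants $c_\sigma$, has an antiderivative in $\mathcal K$, then all $c_\sigma=0$.*

Let $(U/V)'=W$ with $U,V\in\mathcal L$ coprime. From $U'V-UV'=WV^2$ we get $V'=\lambda V$ for some $\lambda\in\mathcal L$. Every exponent occurring in $V'$ occurs in $V$. Comparing the largest and the smallest exponents therefore gives $\lambda\in\mathbb C(t)$. Each summand of $V$ then solves $y'=\lambda y$. Any two nonzero solutions are proportional, so $V$ has a single summand and is a unit.

Thus $U/V\in\mathcal L$, and its coefficient $\rho\in\mathbb C(t)$ at $e^{q_\sigma}$ satisfies
$$\rho'+q_\sigma'\rho=c_\sigma .$$
A pole of $\rho$ would produce a pole of higher order on the left. A nonzero polynomial $\rho$ would produce a polynomial of positive degree. So $\rho=0$ and $c_\sigma=0$.

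*Step 2: The $I_\omega$ are linearly independent over $\mathcal K$.*

Order words by length and then lexicographically. Suppose there is a nontrivial relation $\sum c_\omega I_\omega=0$. Choose one whose largest word $\omega^*$ is as small as possible, and normalize $c_{\omega^*}=1$. Clearly $\omega^*\ne\emptyset$. Differentiation gives
$$\sum_\omega\Big(c_\omega'+\sum_\sigma\alpha_\sigma e^{q_\sigma}c_{\sigma\omega}\Big)I_\omega=0 .$$
This relation involves only words smaller than $\omega^*$, so every bracket vanishes. In particular, $c_\omega$ is constant whenever $|\omega|=|\omega^*|$. Write $\omega^*=\sigma^*\omega_1$. Then
$$c_{\omega_1}'=-\sum_\sigma\alpha_\sigma c_{\sigma\omega_1}e^{q_\sigma},$$
where the coefficients are constant and the one at $\sigma^*$ is nonzero. This contradicts Step 1.

It follows that the functions $t^je^qI_\omega$ are linearly independent over $\mathbb C$, which proves (a).

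*Step 3: Proof of (b).*

Below, constants depend only on $m$. There are finitely many choices for the numbers of terms, factors, and letters in $A_0,A_1,A_2$, so we may fix one. Collect all numbers $c,\alpha,\beta$ in a real vector $\theta$. The value $A_2(0)$ and the Taylor coefficients $F_0,F_1,\dots$ of $F$ at zero are polynomials in $\theta$. By Hilbert's basis theorem, some $F_0,\dots,F_J$ generate the ideal of all $F_j$. If these vanish at $\theta$, then $F=0$, and $A_2(0)=0$ by (a).

We use the Łojasiewicz inequality in the following form [4, Theorem 2.6.6 and Proposition 2.6.2]: if $p,q$ are real polynomials and $p$ vanishes at all real zeros of $q$, then there are positive constants $C,k,k'$ with $|p(\theta)|^{k}\le C(1+\|\theta\|)^{k'}|q(\theta)|$ for all real $\theta$. Taking $p=A_2(0)$ and $q=\sum_{j\le J}F_j^2$ gives, for some $K_0$,
$$\min\{1,|A_2(0)|\}^{K_0}\le C\Lambda^{K_0}\max_{j\le J}|F_j|. \tag{1}$$

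On the complex disc $|t|\le\Lambda^{-2}$ we have $|e_{\alpha,\beta}(t)|\le e^{3/2}$ and $|\alpha t|\le1$, so $|F|\le C\Lambda$. By Cauchy's estimate, $F$ differs on $[-r,r]$ from its Taylor polynomial of degree $J$ by at most $C\Lambda(\Lambda^2r)^{J+1}$. All norms on polynomials of degree at most $J$ are equivalent. After rescaling to $[-1,1]$, this gives
$$r^J\max_{j\le J}|F_j|\le C\Big(\frac1r\int_{-r}^r|F(t)|\,\mathrm dt+\Lambda^{2J+3}r^{J+1}\Big).$$
Inserting this into (1) and choosing $K$ large proves (b). ∎

### 5.2 Moving Polyhedra

A *moving polyhedron* with $s$ constraints is a family
$$P(t)=\{z\in\mathbb R^n:\ \nu_l\cdot z\le\ell_l(t),\ l=1,\dots,s\}.$$
Here each $\ell_l$ is affine, each $\nu_l$ is a unit vector or zero, and inequalities may be strict. For $v\in\mathbb R^n$, put
$$G^{[k]}(t)=\mathbb E\big[(v\cdot Z)^k\,\mathbf 1\{Z\in P(t)\}\big],\qquad G=G^{[0]}.$$
We now expand these functions in $\mathcal A$. Faces can move arbitrarily fast. To keep the parameters bounded, we allow a small error.

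**Lemma 2.** *For every $s$ there is an $m$ with the following property. For every moving polyhedron with at most $s$ constraints and every $\|v\|\le1$, there is a set $D\subset\mathbb R$ of at most $m$ points such that, whenever $0<h\le1$, $\operatorname{dist}(t_0,D)\ge2h$, and $T\ge1$, there are $B_0,\dots,B_3\in\mathcal A(m,T/h)$ with $B_0(0)=G(t_0)$ and*
$$G(t_0+u)\approx B_0(u),\qquad G^{[1]}(t_0+u)\approx B_1(u),\qquad G^{[2]}(t_0+u)\approx B_2(u)+uB_3(u)$$
*for $|u|\le h$, with errors at most $m\,e^{-T^2/16}$. For fixed $P$, $t_0$, and $h$, the errors are zero if $T$ is large enough.*

*Proof.* We use induction on $s$. We also show that $B_0$ is a linear combination of functions $I_\omega$ alone, and that the coefficients $c$ in $B_0$ and $B_1$ satisfy $|c|\le1$. For $s=0$ the three functions are the constants $1$, $0$, and $\|v\|^2$.

Delete repeated constraints with nonzero normal. Their strictness affects only null sets. If two such constraints satisfy $(\nu_k,\ell_k)=-(\nu_l,\ell_l)$, then $P(t)$ is always a null set and there is nothing to prove. Assume that this is not the case.

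For $\nu_l\ne0$, let $\Pi_l$ be the orthogonal projection onto $\nu_l^\perp$. Let $P_l(t)$ be the set of $z$ for which $\ell_l(t)\nu_l+\Pi_lz$ satisfies all the other constraints. After normalization, this is a moving polyhedron with at most $s-1$ constraints. Denote its functions for the vector $\Pi_lv$ by $G_l^{[k]}$.

Let $D$ consist of the exceptional sets of the $P_l$ and the zeros of those functions $\ell_l$ and $\ell_k\pm\ell_l$ that do not vanish identically. On an open interval avoiding $D$, each constraint with zero normal has a fixed truth value, and the hyperplanes of the other constraints are pairwise distinct. On such an interval, with sums over $\nu_l\neq0$,
$$G'=\sum_l\ell_l'\,\varphi(\ell_l)\,G_l, \tag{2}$$
$$G^{[1]}=-\sum_l(v\cdot\nu_l)\,\varphi(\ell_l)\,G_l, \tag{3}$$
$$G^{[2]}=\|v\|^2G-\sum_l(v\cdot\nu_l)\,\varphi(\ell_l)\big((v\cdot\nu_l)\,\ell_l\,G_l+G_l^{[1]}\big). \tag{4}$$

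These are classical identities for truncated normal distributions (cf. [15]). For (2), condition on $\nu_l\cdot Z$. This shows that the derivative of the Gaussian measure with respect to the $l$-th offset is $\varphi(\ell_l)G_l$. It is continuous in the offsets as long as the hyperplanes are distinct, so the chain rule applies. Equations (3) and (4) are the divergence theorem on $P(t)$ for the fields $v\gamma(z)$ and $v(v\cdot z)\gamma(z)$, where $\gamma$ is the density of $Z$.

Shift $t_0$ to zero and write $\ell_l(u)=\alpha_lu+\beta_l$. Either $\ell_l$ vanishes identically or it has no zero in $(-2h,2h)$. In both cases,
$$|\alpha_l|\le\frac{|\beta_l|}{2h},\qquad |\ell_l(u)|\ge\frac{|\beta_l|}2\quad\text{for }|u|\le h .$$
Call $l$ *far* if $|\beta_l|>T$, and *near* otherwise. For far $l$ and $|u|\le h$,
$$\int_{-h}^h|\alpha_l|\varphi(\ell_l)\le e^{-T^2/8},\qquad(1+|\ell_l|)\varphi(\ell_l)\le e^{-\ell_l^2/4}\le e^{-T^2/16}.$$
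Since $|G_l|,|G_l^{[1]}|\le1$, we can omit the far summands from (3), (4), and the integral of (2), within the permitted error.

For near $l$ we have $|\alpha_l|,|\beta_l|\le T/h$. Put $E_l=\varphi(\ell_l)=\varphi(\beta_l)e_{\alpha_l,\beta_l}$, and let $B_{0,l},B_{1,l}$ be the approximations for $P_l$ given by induction. With sums over near $l$, define
$$B_0(u)=G(0)+\sum_l\int_0^u\alpha_lE_lB_{0,l},\qquad B_1=-\sum_l(v\cdot\nu_l)E_lB_{0,l},$$
$$B_2=\|v\|^2B_0-\sum_l(v\cdot\nu_l)E_l\big((v\cdot\nu_l)\beta_lB_{0,l}+B_{1,l}\big),\qquad B_3=-\sum_l(v\cdot\nu_l)^2\alpha_lE_lB_{0,l}.$$
These functions have the required form. Because $\int|\alpha_l|E_l\le1$ and $(1+|\ell_l|)E_l\le1$, the inherited errors grow by a factor depending only on $s$. The number of terms and the size of $D$ are also bounded in terms of $s$. Finally, for large $T$ no constraint is far at any level of the recursion, and all expansions are exact. ∎

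### 5.3 The Second Moment Determines Relevance

We can now prove the main estimate. The parameter $t$ describes a segment in feature space.

**Theorem 1.** *For every $N$ there are $C<\infty$ and $\kappa\in(0,1]$ with the following property, in every noise dimension $n$. Let $g:\mathbb R\times\mathbb R^n\to\mathbb R$ be piecewise affine of complexity $N$ and continuous in its first argument. Suppose its pieces $a_pt+b_p+v_p\cdot z$ satisfy $|a_p|,|b_p|,\|v_p\|\le1$. Put*
$$M(t)=\mathbb E[g(t,Z)^2],\qquad\delta=\min_{c\in\mathbb R}\int_0^1|M(t)-c|\,\mathrm dt .$$
*Then for all $t,t'\in[0,1]$,*
$$\mathbb E\big[(g(t,Z)-g(t',Z))^2\big]\le C\,\delta^\kappa .$$

*Proof.* All constants depend only on $N$. The sections of cell $p$ at fixed $t$ form a moving polyhedron. Let $G_p^{[k]}$ be its functions for the vector $v_p$. Then
$$M(t)=\sum_p\Big((a_pt+b_p)^2G_p(t)+2(a_pt+b_p)G_p^{[1]}(t)+G_p^{[2]}(t)\Big). \tag{5}$$
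On $[0,1]$ we have $0\le M\le5N$, so a minimizing $c$ lies in $[0,5N]$. Put
$$H(t)=\sum_pa_p^2\,G_p(t)\in[0,1],\qquad\eta_1=\int_0^1H(t)\,\mathrm dt .$$
Each $g(\cdot,z)$ is continuous and piecewise affine. By the Cauchy–Schwarz inequality, the quantity we want to bound is at most $\mathbb E\int_0^1(\partial_tg(t,Z))^2\,\mathrm dt=\eta_1$. We may assume $\eta_1>0$.

Fix $0<\eta\le\eta_1$. Let $D$ consist of $0$, $1$, and the exceptional points of all cells from Lemma 2. Its size is at most a constant $m_0$. Set $h=\eta/(10m_0)$. The set $\{t\in[0,1]:H(t)\ge\eta/2\}$ has measure at least $\eta/2$, while the $2h$-neighborhood of $D$ has measure at most $2\eta/5$. Hence there is a $t_0\in[0,1]$ with
$$H(t_0)\ge\eta/2,\qquad\operatorname{dist}(t_0,D)\ge2h .$$

Apply Lemma 2 to every cell with $T=1/h$, and insert the result into (5). For $|u|\le h$ we obtain
$$|M(t_0+u)-c-F(u)|\le Ce^{-1/\eta^2},\qquad F=A_0+uA_1+u^2A_2,$$
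where $A_j\in\mathcal A(m,\Lambda)$, $m$ is a constant, and $\Lambda=C\eta^{-2}$. Only the first summand in (5) contributes to $A_2$. Therefore
$$A_2(0)=H(t_0)\ge\eta/2 .$$

For $0<r\le\min\{h,1/(2\Lambda^2)\}$, Lemma 1(b) now gives
$$\eta^{3K}\le C_1\Big(r+r^{-K}\big(\delta+e^{-1/\eta^2}\big)\Big).$$
Take $r=c_1\eta^{3K+1}$ with a small constant $c_1>0$. Since $3K+1\ge4$, we can choose $c_1$ so that $r$ is admissible and $C_1r\le\eta^{3K}/2$. With $K'=3K+K(3K+1)$, it follows that
$$\eta^{K'}\le C_2\big(\delta+e^{-1/\eta^2}\big).$$
There is a constant $\eta_0\in(0,1]$ such that $C_2e^{-1/\eta^2}\le\eta^{K'}/2$ for all $\eta\le\eta_0$. The choice $\eta=\eta_0\eta_1$ yields $\eta_1\le\eta_0^{-1}(2C_2\delta)^{1/K'}$. ∎

The bound on the coefficients is a normalization, as we can always divide $g$ by a constant. The case $\delta=0$ gives the following characterization.

**Theorem 2.** *Let $(\mathbf X,Y)$ follow a ReLU model, and let the features be gapless given $R$.*

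*(a) The set $R$ is sufficient if and only if $\mathbb E[Y^2\mid\mathbf X]=\mathbb E[Y^2\mid X_R]$.*

*(b) The shape of the posterior depends only on $X_R$, that is, $Y^\circ\perp\!\!\!\perp\mathbf X\mid X_R$, if and only if $\operatorname{Var}(Y\mid\mathbf X)$ is almost surely a function of $X_R$.*

*In particular, if $R$ consists of all features except $X_i$, then $X_i$ is strongly relevant to $Y$ exactly if it is strongly $\mathbb E$-relevant to $Y^2$.*

*Proof.* In both parts, conditional independence clearly implies the moment condition. For the converses, let $S(x_R)$ be the support of $\mathbb P_{\mathbf X\mid X_R=x_R}$.

(a) The function $M(x)=\mathbb E[f(x,\varepsilon)^2]$ is continuous by dominated convergence, and $M(\mathbf X)=\mathbb E[Y^2\mid\mathbf X]$. By assumption, $M$ is therefore constant on $S(x_R)$ for almost every $x_R$. Join $x,x'\in S(x_R)$ by a polygonal path in $S(x_R)$, and apply Theorem 1 to each segment. This gives $f(x,\varepsilon)=f(x',\varepsilon)$ almost surely. So the posterior is the same at all points of $S(x_R)$, and $R$ is sufficient.

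(b) Let $\varepsilon'$ be an independent copy of $\varepsilon$. The difference $f(x,\varepsilon)-f(x,\varepsilon')$ defines a ReLU model with second moment $2\operatorname{Var}(f(x,\varepsilon))$. By the proof of (a), for $x,x'\in S(x_R)$,
$$f(x,\varepsilon)-f(x,\varepsilon')=f(x',\varepsilon)-f(x',\varepsilon')\quad\text{almost surely.}$$
Averaging over $\varepsilon'$ shows that the residuals at $x$ and $x'$ agree almost surely. ∎

By part (b), a feature that leaves the variance unchanged leaves every certainty measure of Sect. 2 unchanged. For $R=\emptyset$, it says that a ReLU model with constant variance has additive independent noise.

Weak relevance requires us to average over unobserved features. If the features are Gaussian, the unobserved ones can be treated as additional noise.

**Corollary 1.** *In a ReLU model with Gaussian features of any covariance, $X_i$ is relevant to $Y$ given $R$ if and only if it is $\mathbb E$-relevant to $Y^2$ given $R$. Hence the two notions have the same strongly relevant, weakly relevant, and irrelevant features.*

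*Proof.* Let $S=R\cup\{i\}$. The vector $\mathbf X$ is an affine function of $X_S$ plus an independent Gaussian vector. So $(X_S,Y)$ has the distribution of a ReLU model whose features are gapless given $R$. Apply Theorem 2(a). ∎

### 5.4 Jointly Generated Features and Labels

Features may also be effects of the label, or share hidden causes with it. To cover these cases, let $(\mathbf X,Y)=\Psi(Z)$ for a piecewise affine map $\Psi$, which need not be continuous or injective. For a cell $p$ of positive probability, extend the affine piece $\Psi_p$ to all of $\mathbb R^n$. We call the Gaussian vector $(\mathbf X^p,Y^p)=\Psi_p(Z)$ a *local model*. The images of the cells may overlap, so many local models can contribute at the same data point.

**Theorem 3.** *Let $(\mathbf X,Y)=\Psi(Z)$ with $\Psi$ piecewise affine, let $\mathbf X$ have a density, and let $i\notin R$. If*
$$\mathbb E[Y^2\mid X_i,X_R]=\mathbb E[Y^2\mid X_R],$$
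*then $Y^p\perp\!\!\!\perp X_i^p\mid X_R^p$ in every local model.*

*Proof.* Each $\mathbf X^p$ is nondegenerate, since otherwise $\mathbf X$ would give positive mass to a proper affine subspace. Let $\pi_p(x_R,t)$ be the Gaussian density of $(X_R^p,X_i^p)$. Conditionally on $(X_R^p,X_i^p)=(x_R,t)$, the vector $Z$ has the distribution of
$$z_p(x_R)+t\,w_p+\Pi_pZ,$$
where $z_p$ is affine, $w_p$ is a fixed vector, and $\Pi_p$ is an orthogonal projection. Under this substitution, cell $p$ becomes a moving polyhedron $P_{p,x_R}(t)$, and $Y^p$ becomes $a_pt+b_p(x_R)+v_p\cdot Z$. We have to show that $a_p=0$. After scaling $Y$, we may assume $\|v_p\|\le1$.

The density of $(X_R,X_i)$ is $\sum_p\pi_p(x_R,t)\,\mathbb P(Z\in P_{p,x_R}(t))$. Let $c(x_R)$ be a version of $\mathbb E[Y^2\mid X_R=x_R]$. Multiplying the hypothesis by the density gives
$$\sum_p\pi_p(x_R,t)\,\mathbb E\Big[\big((a_pt+b_p(x_R)+v_p\cdot Z)^2-c(x_R)\big)\mathbf 1\{Z\in P_{p,x_R}(t)\}\Big]=0$$
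for Lebesgue-almost all $(x_R,t)$.

Fix an $x_R$ for which this holds for almost every $t$, and fix a $t_0$ outside the finitely many exceptional points from Lemma 2. The function $u\mapsto\pi_p(x_R,t_0+u)$ has the form $\pi_p(x_R,t_0)\,e_{\alpha,\beta}(u)$. By the exact case of Lemma 2, the left side at $t=t_0+u$ equals $A_0+uA_1+u^2A_2$ for small $u$, where $A_j\in\mathcal A$ and
$$A_2(0)=\sum_pa_p^2\,\pi_p(x_R,t_0)\,\mathbb P(Z\in P_{p,x_R}(t_0)).$$
An entire function that vanishes almost everywhere on an interval is zero. So $A_2(0)=0$ by Lemma 1(a). Integrating over $(x_R,t_0)$ gives
$$\sum_pa_p^2\,\mathbb P(Z\in\text{cell }p)=0,$$
and hence every $a_p$ vanishes. ∎

## 6 Application: Second Moment Feature Relevance

For ReLU models, the method of [9] can thus be run with the targets $(Y,Y^2)$, or even with $Y^2$ alone. We give three consequences, all stated for the population distribution.

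*Quantiles:* Let $Q_{Y\mid\mathbf X}$ denote the conditional quantile function. For bounded labels, [9, Corollary 3] bounds the quantile error caused by removing a feature by $O(k^{-1/2})$ if $k$ conditional moments agree exactly. In our setting, the error tends to zero without adding moments. Let
$$\Delta_i=\mathbb E\big[(\mathbb E[Y^2\mid\mathbf X]-\mathbb E[Y^2\mid X_{-i}])^2\big]$$
be the increase of the optimal mean squared error for $Y^2$ when $X_i$ is removed.

**Corollary 2.** *Consider a ReLU model of complexity $N$ whose pieces $w\cdot x+b+v\cdot z$ satisfy $\|w\|_1+|b|\le L$ and $\|v\|\le L$. Let $\mathbf X$ take values in $[0,1]^d$, and let the conditional density of $X_i$ given $X_{-i}$ be at least $\rho>0$ on $[0,1]$. Then, with $C$ and $\kappa$ from Theorem 1,*
$$\mathbb E\int_0^1\big(Q_{Y\mid\mathbf X}(q)-Q_{Y\mid X_{-i}}(q)\big)^2\,\mathrm dq\le CL^2\Big(\frac{\sqrt{\Delta_i}}{\rho L^2}\Big)^{\kappa}.$$

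*Proof.* Fix $x_{-i}$, and apply Theorem 1 to $f/L$ as a function of $(x_i,z)$. Call the resulting deviation $\delta(x_{-i})$. The density bound and the Cauchy–Schwarz inequality give $\mathbb E[\delta(X_{-i})]\le\sqrt{\Delta_i}/(\rho L^2)$.

The integral in the statement is the squared 2-Wasserstein distance between the two posteriors. Couple them as $f(x,\varepsilon)$ and $f(\mathbf X',\varepsilon)$, where $\mathbf X'$ is drawn independently from $\mathbb P_{\mathbf X\mid X_{-i}=x_{-i}}$. By Theorem 1, the integral is at most $CL^2\delta(x_{-i})^\kappa$. Jensen's inequality completes the proof. ∎

*Forward Selection:* Start with no features, and add one at a time as long as this lowers the optimal error. Then remove, one at a time, the features whose removal does not raise it. With the target $Y$, this procedure can stop at once. An example with standard Gaussian features is the continuous piecewise affine label
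$$Y=\operatorname{sign}(X_1\cdots X_k)\min_{j\le k}|X_j|,\qquad k\ge2 .$$
With the target $Y^2$, the procedure never stops too early.

**Corollary 3.** *Let $(\mathbf X,Y)$ follow a ReLU model. Suppose that $\mathbf X$ is a piecewise affine image of a Gaussian vector and has an almost everywhere positive density on $\mathbb R^d$. Then for every insufficient set $R$, some single feature is $\mathbb E$-relevant to $Y^2$ given $R$. With the target $Y^2$, the procedure above returns exactly the strongly relevant features, and these form a sufficient set. It uses $O(d^2)$ regressions.*

The assumption on $\mathbf X$ covers all finite mixtures of nondegenerate Gaussians and all ReLU normalizing flows on $\mathbb R^d$.

*Proof.* Let $S^*$ be the set of features with a nonzero coefficient in some piece of $f$ whose cell has interior points. By continuity in $x$, for almost every $z$ the function $f(\cdot,z)$ depends only on $x_{S^*}$. So every $R\supseteq S^*$ is sufficient.

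Suppose no feature is $\mathbb E$-relevant to $Y^2$ given $R$. The pair $(\mathbf X,Y)$ is a piecewise affine image of a Gaussian vector. Its local models have the form $Y^p=w\cdot\mathbf X^p+b+v\cdot\varepsilon$, with $\mathbf X^p$ nondegenerate and independent of $\varepsilon$. Let $\Sigma_p$ be the conditional covariance of $X^p_{R^c}$ given $X^p_R$. Applying Theorem 3 to each $i\notin R$ gives $\Sigma_pw_{R^c}=0$, and hence $w_{R^c}=0$. Since the density of $\mathbf X$ is positive, every cell of $f$ with interior points appears in some local model. Therefore $R\supseteq S^*$.

It follows that the sufficient sets are exactly the supersets of $S^*$, so $S^*$ is the set of strongly relevant features. The forward phase ends at such a superset. If a removal leaves the error unchanged, the remaining set still attains the optimal error of all features. No single feature improves it, so it still contains $S^*$. Conversely, features outside $S^*$ can always be removed. Thus the procedure ends at $S^*$, after at most $d+1$ forward rounds and one backward pass. ∎

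*Causal Models:* Fix a directed acyclic graph, and let
$$V_j=f_j(V_{\mathrm{pa}(j)},\varepsilon_j)$$
with independent standard normal $\varepsilon_j$. Each $f_j$ is a fully connected leaky ReLU network of fixed architecture, with nonzero leak and a linear output layer.

**Corollary 4.** *For all network parameters outside the zero set of a nonzero polynomial, the following are equivalent for all distinct $i,j$ and all sets $R$ containing neither:*

1. *$R$ d-separates $i$ and $j$;*
2. *$V_j\perp\!\!\!\perp V_i\mid V_R$;*
3. *$\mathbb E[V_j^2\mid V_i,V_R]=\mathbb E[V_j^2\mid V_R]$.*

*Proof.* The global Markov property gives 1 ⇒ 2, and 2 ⇒ 3 is immediate.

Fixing the activation pattern of all units gives a linear model
$$V_j=\sum_{k\in\mathrm{pa}(j)}\lambda_{jk}V_k+\tau_j\varepsilon_j+b_j .$$
Here $(\lambda,\tau)$ is a polynomial function of the weights. This function is onto, because any linear form can be passed through one unit per layer, with the other weights set to zero.

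By [14], for Lebesgue-almost all $(\lambda,\tau)$ the linear model is nondegenerate and faithful, meaning that its only conditional independences are the d-separations. The exceptional set is semialgebraic and null, so it lies in the zero set of a nonzero polynomial. Composing this polynomial with the surjective map above gives a nonzero polynomial in the weights. Take the product over the finitely many activation patterns.

Where this product is nonzero, all local models are nondegenerate and faithful. In particular, $V$ has a density. By Theorem 3, statement 3 gives the corresponding conditional independence in a local model, and hence statement 1. ∎

Any variable may serve as the label, and any subset of the others may be the observed features. So in almost every such model, weak and strong relevance to $Y$ agree with weak and strong $\mathbb E$-relevance to $Y^2$, also in the presence of hidden variables.

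## 7 Evaluation of the Assumptions

The clipped noise of Sect. 1 is a ReLU model, so the first moment cannot replace the second. We now examine the other assumptions. Uniform and Gaussian noise are often treated as interchangeable inputs of a generator, but they behave differently here.

*Example 1 (Uniform noise).* Let $\psi_1,\dots,\psi_m$ be any continuous label transformations, and put $\lambda=1/(2m+3)$. Choose a nonzero vector $(c_0,\dots,c_{m+1})$ with $|c_j|\le\lambda$ and
$$\sum_jc_j=0,\qquad\sum_jc_j\psi_k(j)=0\quad(k=1,\dots,m).$$
This is possible because there are $m+1$ equations in $m+2$ unknowns. Let $X,U$ be independent and uniform on $[0,1]$, and set
$$Y=\sum_{j=0}^m\operatorname{clip}_{[0,1]}\Big(\frac{U-(2j+1)\lambda-X(c_0+\dots+c_j)}{\lambda}\Big).$$
This is a ReLU network with $2m+2$ units. As a function of $U$, it is a staircase with ramps of length $\lambda$ and a plateau of length $\lambda+Xc_j$ at height $j$. Hence $\mathbb P(Y=j\mid X)=\lambda+Xc_j$, and $X$ is relevant. However, every $\mathbb E[\psi_k(Y)\mid X]$ is constant.

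Substituting $U=\Phi(\varepsilon)$ shows that Gaussian noise alone is not enough either: in Theorem 2, piecewise affine maps cannot be replaced by Lipschitz maps.

*Example 2 (Jumps and gaps).* Let $X$ be uniform on $[-1,1]$. Put $Y=\varepsilon$ for $X\le0$ and $Y=\operatorname{sign}\varepsilon$ for $X>0$. This is the distribution of [9, Example 3]. The map is piecewise affine and the first two conditional moments are constant, but $X$ is relevant. So continuity in $x$ is needed. For $Y=X+\varepsilon$ with $X$ uniform on $\{-1,1\}$, the second moment also misses $X$. So the condition on gaps cannot be dropped.

*Example 3 (The exponent depends on the size).* Fix $J\ge2$, and let $\chi_1,\dots,\chi_J$ be narrow hat functions with disjoint supports around $J$ distinct points. For the Hermite polynomials $\mathrm{He}_1,\dots,\mathrm{He}_{J-1}$, the matrix $\mathbb E[\chi_k(Z)\mathrm{He}_j(Z)]$ has rank $J-1$. By the implicit function theorem, there is a nonconstant $\chi=1+\sum_k\theta_k\chi_k$ with
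$$\mathbb E[\chi(Z)^2\,\mathrm{He}_j(Z)]=0\qquad(1\le j<J).$$
These expectations are the derivatives of $t\mapsto\mathbb E[\chi(Z+t)^2]$ at zero. Let $g(t,z)$ be a fixed small multiple of $\chi(z+\tau t)$, and let $\tau\to0$. Then $\delta=O(\tau^J)$, while $\mathbb E[(g(1,Z)-g(0,Z))^2]$ is of order $\tau^2$. The complexity is $3J+1$. Thus the exponent in Theorem 1 must satisfy $\kappa=O(1/N)$.

## 8 Conclusion

For labels generated by ReLU networks with Gaussian noise and features without gaps, one regression target replaces the infinite sequence of moments in [9]. The second moment decides whether a selection preserves the posterior, and the variance decides whether it preserves its shape. The same argument rules out cancellation between linear regions, which gives exact forward selection and generic faithfulness.

Our constants do not depend on the number of features or noise variables. They are not explicit, however, and Example 3 shows that they must deteriorate with the size of the network. For large networks, further moments may therefore still improve the power of a selection method on finite samples. The optimal dependence of $\kappa$ on the network size remains open.
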